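\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\stat}[1]{\medskip\noindent\textbf{\emph{#1}}:\ }

\begin{document}

\title{Overfitting of the maximal residual for MLP regression models with unbounded weights.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the noise is Gaussian, a multilayer perceptron (MLP) with unbounded weights and two redundant hidden units has a likelihood ratio test statistic (LRTS) of order at least $\log n$. We ask what happens for uniform noise, whose likelihood depends on the largest residual. For i.i.d.\ noise of any law and any model of pseudo-dimension $V$, we bound the probability that all residuals can be made small by a binomial tail, which is optimal in terms of $V$. It follows that, for a $\tanh$ MLP of fixed size with uniform noise, the LRTS is bounded in probability, with no bound on the weights and no condition on the law of the inputs. The other results assume that the inputs have a density, positive on some ball. With two or more redundant units, the uniform law is the only noise with a bounded LRTS, among densities continuous and positive on an open interval and zero elsewhere. For bounded noise whose density does not vanish at the ends of its range, the penalized maximal residual finds the number of hidden units, below a fixed maximum, with penalties that may diverge arbitrarily slowly. For uniform noise, the threshold for almost sure consistency is $\log\log n$ per hidden unit, in every dimension.
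\end{abstract}

\section{Introduction}
The overfitting of an MLP with redundant hidden units depends strongly on the size allowed for its weights. For a compact set of parameters, Rynkiewicz \cite{R12,R13} shows under moment conditions that the sum of square errors decreases only by $O_P(1)$, without any Gaussian assumption. For unbounded weights, regular noise such as the Gaussian, and two redundant units, Fukumizu \cite{F03} shows that the LRTS is at least of order $\log n$, where $n$ is the number of observations; see also Hagiwara and Fukumizu \cite{HF}. So compactness appears to be the price of a bounded overfitting.

The motivation of \cite{R12} is that real noise is often bounded, and its experiment uses uniform noise. Yet the criteria compared there come from the Gaussian likelihood. \emph{How much does the MLP overfit if the true likelihood of this experiment is used?} This amounts to minimizing the largest residual instead of the mean square error (MSE). To our knowledge the question has not been studied. The answer is that the divergence disappears, and compactness is no longer needed.

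The maximal residual is well understood in linear regression, see Knight \cite{Kn} and Yi and Neykov \cite{YN}; the latter exploit, as we do, the random signs of the extreme errors. The closest earlier result is the binomial bound of Campi and Garatti \cite{CG,GC} on the probability that the fitted tube misses a new observation. It yields our main inequality for linear models with i.i.d.\ inputs, but it rests on convexity. For a non-convex model, the classical Vapnik--Chervonenkis (VC) bound \cite{BEHW} gives only $O_P(\log n)$ for the LRTS. We show that, for the training error, the exact binomial bound of the linear case holds for every model, with the pseudo-dimension in place of the dimension.

Section 2 gives the model and section 3 the inequality. Section 4 deduces that the LRTS is tight for uniform noise, finds the order of its tail for bounded inputs, and shows that the uniform law is exceptional. Section 5 deals with the number of hidden units, and section 6 returns to the simulated model of \cite{R12}. The appendix proves the identifiability result which replaces compactness.

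\section{The model}
For $x\in\R^d$ and $k\geq0$, consider the MLP functions
\[
f_\theta(x)=\beta+\sum_{j=1}^k a_j\tanh\left(w_j^Tx+b_j\right).
\]
The vector $\theta$ collects the $D_k=k(d+2)+1$ parameters. It ranges over the whole of $\R^{D_k}$, and $\F_k$ is the resulting set of functions. We observe
\[
Y_i=f^0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the pairs $(X_i,\varepsilon_i)$ are i.i.d.\ and $\varepsilon_i$ is independent of $X_i$. The law of $X_i$ is $P_X$. Except in section 3, $f^0$ is an MLP function, $k^0$ is the least $k$ such that $f^0\in\F_k$, and $f^0=f_{\theta^0}$ with $\theta^0\in\R^{D_{k^0}}$. By minimality, the $a_j^0$ and $w_j^0$ are non-zero and the pairs $(w_j^0,b_j^0)$ are distinct up to sign.

\subsection{Estimation by the maximal residual}
For a non-empty class $\F$ of real functions, put
\[
M_n(\F)=\inf_{f\in\F}\ \max_{i\leq n}|Y_i-f(X_i)|,\qquad M_n(k)=M_n(\F_k).
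\]
Overfitting means that $M_n(\F)$ is too small compared with the noise. The noise will enter only through
\[
q(r)=\inf_{c\in\R}P(|\varepsilon-c|\geq r),\qquad r>0.
\]

\subsection{Size of the model}
Let $\Pi(m)$ be the largest number of vectors $(1_{\{f(x_i)\geq y_i\}})_{i\leq m}$, $f\in\F$, over all choices of $m$ points $(x_i,y_i)$, with $\Pi(0)=1$. This number is unchanged if some inequalities are made strict, since finitely many functions realize all the vectors and the $y_i$ can be moved slightly. The \emph{pseudo-dimension} of $\F$ is the largest $m$ such that $\Pi(m)=2^m$. We write $\Pi_k$ and $V_k$ for these quantities when $\F=\F_k$, and use two known facts.

First, $V_k$ is finite, and $V_k=O(k^2D_k^2)$ for $k\geq1$ (Karpinski and Macintyre \cite{KM}, see \cite[Theorem 14.2]{AB}). Second, a family of sets defined with $D$ parameters in an o-minimal structure cuts out $O(m^D)$ subsets from $m$ points \cite[Theorem 1.1]{ADHMS}. The real exponential field is o-minimal \cite{W}, so for some constant $C_k$,
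\begin{equation}\label{growth}
\Pi_k(m)\leq C_k\sum_{l=0}^{D_k}\binom ml\quad\mbox{for all }m\geq0.
\end{equation}

\section{A general bound for the maximal residual}
In this section $f^0$ is any function, the inputs $x_1,\dots,x_n$ are fixed and arbitrary, and the errors are i.i.d.\ with any law. Random inputs are covered by conditioning. Write
\[
\Psi(n,q,V)=\sum_{l=0}^{\min(V,n)}\binom nl q^l(1-q)^{n-l}.
\]

\stat{Inequality}{\it If $\F$ has pseudo-dimension $V<\infty$, then for all $n$ and $r>0$,
\begin{equation}\label{main}
P\left(M_n(\F)<r\right)\leq\Psi\left(n,q(r),V\right).
\end{equation}
For the MLP, if $q(r)\leq1/2$, we also have}
\begin{equation}\label{main2}
P\left(M_n(k)<r\right)\leq C_k\,\Psi\left(n,q(r),D_k\right).
\end{equation}

\stat{Proof} Put $q=q(r)$ and $Q=1-q>0$.

\emph{Reduction to uniform variables.} Let $F$ be the distribution function of the noise. Write $\varepsilon_i=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function and the $U_i$ are i.i.d.\ uniform on $(0,1)$. Put
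\[
\alpha_i(f)=F\left(f(x_i)-f^0(x_i)-r\right),
\]
which is a non-decreasing function of $f(x_i)$. An open interval of length $2r$ has probability at most $Q$ for the noise, so
\begin{equation}\label{tube}
|Y_i-f(x_i)|<r\ \Longrightarrow\ \alpha_i(f)<U_i\leq\alpha_i(f)+Q.
\end{equation}

\emph{Reduction modulo $Q$.} Write $U_i=R_i+QJ_i$, with $R_i\in(0,Q]$ and $J_i$ an integer. For $u\in(0,Q]$, let $N(u)$ be the largest integer such that $u+QN(u)\leq1$, and put $N_i=N(R_i)$. The law of $(R_i,J_i)$ is the product of Lebesgue and counting measures, restricted to $\{(u,j):0\leq j\leq N(u)\}$. Its mass is $1$, hence
\[
\int_0^QN(u)\,du=1-Q=q.
\]
Fix $R=(R_1,\dots,R_n)$, and let $j_i(f)$ be the number of $j\in\{0,\dots,N_i-1\}$ such that $R_i+Qj\leq\alpha_i(f)$. The right side of (\ref{tube}) forces $J_i=j_i(f)$. So, if $M_n(\F)<r$, the vector $(J_1,\dots,J_n)$ belongs to
\[
S(R)=\left\{(j_1(f),\dots,j_n(f)):f\in\F\right\}\subset\prod_{i=1}^n\{0,\dots,N_i\}.
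\]
Therefore $P(M_n(\F)<r)$ is at most the integral over $(0,Q]^n$ of any measurable upper bound for $|S(R)|$.

\emph{Counting.} We claim that
\begin{equation}\label{count}
|S(R)|\leq\sum_{|I|\leq V}\ \prod_{i\in I}N_i,
\end{equation}
where $I$ runs over subsets of $\{1,\dots,n\}$. The products $\prod_{i\in I}1_{\{j_i\geq c_i\}}$, with $I$ arbitrary and integers $1\leq c_i\leq N_i$, span all the real functions on $S(R)$. Suppose that $|I|>V$. Since $j_i(f)$ is non-decreasing in $f(x_i)$, the vector $(1_{\{j_i\geq c_i\}})_{i\in I}$ omits some value of $\{0,1\}^I$ on $S(R)$. So, for some $A\subset I$,
\[
\prod_{i\in A}1_{\{j_i\geq c_i\}}\prod_{i\in I\setminus A}\left(1-1_{\{j_i\geq c_i\}}\right)=0\quad\mbox{on }S(R).
\]
Expanding, the product indexed by $I$ is a combination of products indexed by smaller sets. Hence the products with $|I|\leq V$ already span a space of dimension $|S(R)|$, which is (\ref{count}).

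The integral of the right side of (\ref{count}) is $\sum_{|I|\leq V}q^{|I|}Q^{n-|I|}$. This proves (\ref{main}). If $q\leq1/2$, every $N_i$ is $0$ or $1$, and (\ref{growth}) gives
\[
|S(R)|\leq\Pi_k\Big(\sum_iN_i\Big)\leq C_k\sum_{|I|\leq D_k}\ \prod_{i\in I}N_i.
\]
The same integration proves (\ref{main2}). $\blacksquare$

\medskip
The estimate (\ref{count}) is the generalization of Sauer's lemma due to Haussler and Long \cite{HL}, and its proof above is the linear algebra argument of \cite{Sm}. Ben Yaacov \cite{BY} gives a related version of Sauer's lemma for volumes.

The bound (\ref{main}) cannot be improved, for any noise law. Take distinct inputs, $n>V$, and the class of functions equal to $f^0+c$ except at $V$ points at most. Its pseudo-dimension is $V$, and
\[
P(M_n(\F)<r)=\Psi\left(n,P(|\varepsilon-c|\geq r),V\right).
\]
The supremum over $c$ is the right side of (\ref{main}).

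If the noise has a symmetric unimodal density, then $q(r)=P(|\varepsilon|\geq r)$. In this case (\ref{main}) says that $M_n(\F)$ is stochastically at least the $(V+1)$-th largest of the $|\varepsilon_i|$. In other words, \emph{fitting the model gains no more than deleting the $V$ worst observations}.

\section{The likelihood ratio}
Suppose that the noise has a density $p$, known up to scale. The LRTS against the true model is $2\Lambda_n(k)$, where
\[
\Lambda_n(k)=\sup_{f\in\F_k,\ s>0}\ \sum_{i=1}^n\log\frac{s^{-1}p\left((Y_i-f(X_i))/s\right)}{p(\varepsilon_i)}.
\]
It is non-negative for $k\geq k^0$. If the noise is uniform on $(-\rho,\rho)$, then
\[
\Lambda_n(k)=n\log\left(\rho/M_n(k)\right).
\]
A uniform law on another interval reduces to this case, since $\beta$ absorbs a shift. Some results need an assumption on the inputs:
\begin{description}
\item{\bf (A1)} $P_X$ has a density, which is positive on some open ball $\mathcal B$.
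\end{description}

\stat{Theorem 1}{\it Let the noise be uniform and $k\geq k^0$.

(i) For every law of the inputs and every $n>V_k$, the statistic $2\Lambda_n(k)$ is stochastically at most $\frac n{n-V_k}\chi^2_{2V_k+2}$.

(ii) Assume {\bf (A1)} and bounded inputs. There are constants $0<c<C$, depending on $k$, $f^0$ and $P_X$, such that for all $t\geq1$,}
\[
c\,t^{D_k}e^{-t}\leq\liminf_{n}P(\Lambda_n(k)>t)\leq\limsup_{n}P(\Lambda_n(k)>t)\leq C\,t^{D_k}e^{-t}.
\]

\stat{Proof} We may take $\rho=1$. Put $r_n=e^{-t/n}$, so that $q(r_n)=1-r_n$ and $\{\Lambda_n(k)>t\}=\{M_n(k)<r_n\}$.

(i) Consider $n$ independent exponential variables of mean $n$. The probability that the $(V_k+1)$-th smallest exceeds $t$ is $\Psi(n,1-r_n,V_k)$. This order statistic has the law of $\sum_{l=0}^{V_k}\frac n{n-l}\xi_l$, with independent standard exponential $\xi_l$. So (i) follows from (\ref{main}).

(ii) Write $D=D_k$. The upper bound follows from (\ref{main2}), because $\Psi(n,1-r_n,D)$ tends to $e^{-t}\sum_{l\leq D}t^l/l!$.

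For the lower bound, choose $k-k^0$ new units with $w_j\neq0$, such that all $k$ pairs $(w_j,b_j)$, true and new, are distinct up to sign. Give them non-zero output weights with $\sum|a_j|\leq1/4$. Let $h_{u''}$ be their sum after their parameters are shifted by a vector $u''$. For $u=(u',u'')\in\R^D$, put
\[
g_u=u'^T\nabla_\theta f_{\theta^0}+h_{u''},\qquad f_{n,u}=f_{\theta^0+tu'/n}+\frac tn\,h_{u''}\in\F_k.
\]
Then $n(f_{n,u}-f^0)\to tg_u$ uniformly on the support of $P_X$. Up to non-zero factors, the $D$ partial derivatives of $g_u$ at $u=0$ are the functions
\[
1,\quad\tanh(w_j^Tx+b_j),\quad\tanh'(w_j^Tx+b_j),\quad x(l)\tanh'(w_j^Tx+b_j),
\]
where $j\leq k$ and $x(1),\dots,x(d)$ are the coordinates of $x$. They are linearly independent (Fukumizu \cite{F96}; this also follows from Lemma 2 below, applied on almost every line). Being analytic, they are independent in $L_1(P_X)$. Since $u\mapsto g_u$ is continuously differentiable for the uniform norm on the support, there are $\eta,c_1>0$ such that, for $u,v\in[-\eta,\eta]^D$,
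\[
|g_u(X)|\leq1/2\mbox{ a.s.},\qquad E|g_u(X)-g_v(X)|\geq2c_1\|u-v\|.
\]
Let $A_{n,u}$ be the event that all the residuals of $f_{n,u}$ lie in $(-r_n,r_n)$. It implies $\Lambda_n(k)>t$. For large $n$ we have $|f_{n,u}-f^0|\leq1-r_n$ on the support, so $P(A_{n,u})=r_n^n=e^{-t}$ and
\[
P(A_{n,u}\cap A_{n,v})=\left(r_n-\tfrac12E|f_{n,u}(X)-f_{n,v}(X)|\right)^n\leq e^{-t-c_1t\|u-v\|}+o(1).
\]
Choose $L$ such that $\sum_{z\in\mathbb Z^D\setminus\{0\}}e^{-c_1L\|z\|}\leq1/2$. Let $u$ run over the points of $(L/t)\mathbb Z^D$ in $[-\eta,\eta]^D$, of which there are at least $(\eta t/L)^D$. Bonferroni's inequality gives
\[
\liminf_nP\Big(\bigcup_uA_{n,u}\Big)\geq\tfrac12(\eta t/L)^De^{-t}.\qquad\blacksquare
\]

So the tail of the LRTS has the order of a $\chi^2$ tail with two degrees of freedom for each of the $D_k+1$ parameters, scale included, whether they are identifiable or not. The next result shows that tightness characterizes the uniform law. Its proof uses the narrow bump made of two units, as in \cite{F03}.

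\stat{Theorem 2}{\it Assume {\bf (A1)} and $k\geq k^0+2$. Let $p$ be continuous and positive on an open interval, bounded or not, and zero elsewhere. Then $\Lambda_n(k)$ is bounded in probability if and only if $p$ is uniform. For any other such $p$, there is $c>0$ such that $P(\Lambda_n(k)\geq c\log n)\to1$.}

\stat{Proof} The uniform case is Theorem 1. If $p$ is not constant on its interval, there are a number $h$, a constant $\gamma>0$ and an interval $I$ with $\pi=P(\varepsilon\in I)\in(0,1)$, such that
\[
\log p(e+h)-\log p(e)\geq\gamma\quad\mbox{for }e\in I.
\]
Sort the observations by the first coordinate of the input. There are no ties, and the errors remain i.i.d. Cut them into $\lfloor n/m\rfloor$ consecutive blocks of length $m=\lfloor\log n/(2\log(1/\pi))\rfloor$. Independently, each block has all its errors in $I$ with probability at least $n^{-1/2}$. So, with probability tending to $1$, some block does. Let $\{\tau_1<x(1)<\tau_2\}$ contain exactly its inputs, with no input on the boundary, and consider
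\[
f^0(x)-\frac h2\Big(\tanh\left(T(x(1)-\tau_1)\right)-\tanh\left(T(x(1)-\tau_2)\right)\Big)\in\F_k.
\]
As $T\to\infty$, the residuals tend to $\varepsilon_i+h$ in the block and to $\varepsilon_i$ outside. Taking $s=1$, the continuity of $p$ gives $\Lambda_n(k)\geq\gamma m$. $\blacksquare$

\section{Estimation of the number of hidden units}
The law of the noise is now unknown. Fix $K>k^0$, and let $\hat k$ be the smallest minimizer over $\{0,\dots,K\}$ of
\[
T_n(k)=\log M_n(k)+a_n(k).
\]
We make the following assumptions:
\begin{description}
\item{\bf (A2)} There are $\rho,\kappa>0$ such that $|\varepsilon|\leq\rho$ a.s.\ and, for both signs,
\[
\liminf_{\delta\downarrow0}\ \delta^{-1}P\left(\pm\varepsilon\geq\rho(1-2\delta)\right)\geq\kappa.
\]
\item{\bf (A3)} The penalty is deterministic, and $a_n(k)\to0$ for each $k$.
\end{description}
Let $\pi_n=n\min_{k<K}\left(a_n(k+1)-a_n(k)\right)$ be the least price of a hidden unit.

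\stat{Theorem 3}{\it Assume {\bf (A1)}, {\bf (A2)} and {\bf (A3)}.

(i) If $\pi_n\to\infty$, then $\hat k\to k^0$ in probability.

(ii) If $\liminf\pi_n/\log\log n>1/\kappa$, then $\hat k\to k^0$ almost surely.}

\stat{Proof} \emph{Overestimation.} Put $\Delta_n(k)=n\log(\rho/M_n(k))$, which is non-negative for $k\geq k^0$. If $\hat k>k^0$ and $\pi_n\geq0$, then
\[
\Delta_n(K)\geq\Delta_n(\hat k)-\Delta_n(k^0)\geq\pi_n.
\]
An open interval of length $2\rho(1-\delta)$ leaves out end pieces of $[-\rho,\rho]$ of total length at least $2\rho\delta$. So $q(\rho(1-\delta))\geq(\kappa-o(1))\delta$ as $\delta\to0$. Fix $0<\kappa'<\kappa$. By (\ref{main}), if $t\geq1$ and $t/n$ is small enough,
\[
P(\Delta_n(K)>t)\leq\Psi(n,\kappa't/n,V_K)\leq Ct^{V_K}e^{-\kappa't}.
\]
Thus $\Delta_n(K)=O_P(1)$, and $P(\hat k>k^0)\to0$ in case (i).

Now take $\gamma>1$, $c>1/\kappa'$, $n_m=\lceil\gamma^m\rceil$ and $t=c\log\log n_m$. The bounds above are then summable in $m$. Since $M_n(K)$ is non-decreasing in $n$, we have $\Delta_n(K)\leq(n/n_m)\Delta_{n_m}(K)$ for $n_m\leq n\leq n_{m+1}$. Apply the Borel--Cantelli lemma, and let $\gamma\downarrow1$, $\kappa'\uparrow\kappa$ and $c\downarrow1/\kappa$. We obtain
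\begin{equation}\label{lil}
\limsup_n\frac{\Delta_n(K)}{\log\log n}\leq\frac1\kappa\quad\mbox{a.s.}
\end{equation}
So, in case (ii), almost surely $\hat k\leq k^0$ for large $n$.

\emph{Underestimation.} Let $k<k^0$. For $\eta>0$, the sets
\[
\left\{(x,e):\ \pm(f(x)-f^0(x))>2\eta,\ \ \mp e>\rho-\eta\right\},\qquad f\in\F_k,
\]
form a VC class. Almost surely, the uniform law of large numbers holds for these classes, for all rational $\eta$. Fix such an outcome, and suppose that $M_n(k)\leq\rho$ for all $n$. Choose $f_n\in\F_k$ whose first $n$ residuals are at most $\rho+1/n$ in absolute value. When $1/n<\eta$, the two sets associated with $f_n$ contain none of the first $n$ pairs $(X_i,\varepsilon_i)$, so their probabilities tend to $0$. As $P(\mp\varepsilon>\rho-\eta)>0$, this means that $f_n\to f^0$ in $P_X$-probability. A subsequence then converges almost everywhere on $\mathcal B$, which contradicts part (i) of the Proposition in the appendix.

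Hence the non-decreasing sequence $M_n(k)$ has a limit greater than $\rho$, while $M_n(k^0)\leq\rho$. By {\bf (A3)}, almost surely $\hat k\geq k^0$ for large $n$. $\blacksquare$

\medskip
After a shift, {\bf (A2)} holds for every bounded noise whose density is bounded away from zero near both ends of its range. The criterion uses neither $\rho$ nor the variance. For uniform noise $\kappa=1$, and the constant of Theorem 3 is exact.

\stat{Theorem 4}{\it Assume {\bf (A1)} and uniform noise. For every $k>k^0$,
\[
\limsup_{n\to\infty}\frac{\Lambda_n(k)-\Lambda_n(k^0)}{\log\log n}=1\quad\mbox{a.s.}
\]
Consequently, let $a_n(k)=c\,k\log\log n/n$. If $c>1$, then $\hat k\to k^0$ almost surely. If $c<1$, then almost surely $\hat k\neq k^0$ for infinitely many $n$.}

\stat{Proof} The upper bound is (\ref{lil}) with $K=k$. For the lower bound, take $\rho=1$. Choose a hyperplane through the centre of $\mathcal B$, and let $s(x)$ be $1$ on one side and $-1$ on the other. The variables $Z_i=s(X_i)\varepsilon_i$ are uniform on $(-1,1)$ and independent of the inputs. For $m\geq3$, put
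\[
n_m=m^{2m},\qquad\delta_m=\frac{\log m}{n_m},
\]
so that $\log\log n_m\sim\log m$. Call $\{i:n_{m-1}<i\leq n_m\}$ the $m$-th block.

\emph{A rare event.} Let $A_m$ be the event that $Z_i>-1+2\delta_m$ throughout the block. Then $P(A_m)\geq(1-\delta_m)^{n_m}\sim1/m$. Call an index of the block \emph{high} if $Z_i\geq1-\delta_m/\sqrt{\log m}$, and \emph{low} if $Z_i\leq-1+3\delta_m$. Given $A_m$, the numbers of high and of low indices tend to infinity in probability. Given the $Z_i$, the corresponding inputs are i.i.d.\ with law $P_X$.

The sets $\{s(f-f^0)\geq a\}$ and $\{s(f-f^0)\leq a\}$, for $f\in\F_{k^0}$ and $a\in\R$, form a VC class, since they cut out at most $2\Pi_{k^0}(l)^2$ subsets from $l$ points. Let $G_m$ be the event that every such set which contains all the high inputs, or all the low inputs, has probability at least $1-\zeta_m$. By the uniform law of large numbers, we can choose $\zeta_m\to0$ such that $P(G_m\mid A_m)\to1$.

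The events $A_m\cap G_m$ are independent and their probabilities have an infinite sum. On the other hand, the probability that $Z_i\leq-1+2\delta_m$ for some $i\leq n_{m-1}$ is at most $m^{-2}\log m$, which is summable. So, almost surely, there is an infinite set $\mathcal M$ of integers $m$ for which $G_m$ holds and $Z_i>-1+2\delta_m$ for all $i\leq n_m$. Fix such an outcome.

\emph{One more unit exploits this event.} For $m\in\mathcal M$ and $i\leq n_m$,
\[
|\varepsilon_i-\delta_ms(X_i)|=|Z_i-\delta_m|\leq1-\delta_m.
\]
Off the hyperplane, $s$ is a pointwise limit of single units. So $M_{n_m}(k)\leq1-\delta_m$, and $\Lambda_{n_m}(k)\geq\log m$.

\emph{The true architecture cannot.} It remains to show that $\Lambda_{n_m}(k^0)=o(\log m)$ along $\mathcal M$. Otherwise there are $\eta>0$ and, for infinitely many $m\in\mathcal M$, functions $f_m\in\F_{k^0}$ such that $g_m=(f_m-f^0)/\delta_m$ satisfies
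\[
|Z_i-\delta_ms(X_i)g_m(X_i)|\leq1-2\eta\delta_m\quad\mbox{for all }i\leq n_m.
\]
For large $m$, this gives $sg_m\geq\eta$ at the high inputs and $sg_m\leq3$ at the low inputs. By $G_m$,
\[
P_X(\eta\leq sg_m\leq3)\geq1-2\zeta_m.
\]
Pass to a subsequence along which $\sum\zeta_m<\infty$. For almost every $x\in\mathcal B$, we then have $\eta\leq s(x)g_m(x)\leq3$ for all large $m$. By Fubini's theorem and part (ii) of the Proposition, we can choose a line crossing the hyperplane inside $\mathcal B$ with two properties. These inequalities hold at almost all of its points in $\mathcal B$, and a subsequence of $g_m$ converges on it to a continuous function. This function is at least $\eta$ on one side of the crossing and at most $-\eta$ on the other, which is impossible.

The statements on $\hat k$ follow from Theorem 3 and from the identity
\[
n\left(T_n(k^0)-T_n(k^0+1)\right)=\Lambda_n(k^0+1)-\Lambda_n(k^0)-c\log\log n.\qquad\blacksquare
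\]

The order $\log\log n$ is that of Hannan and Quinn \cite{HQ} for regular models. The constant $1$ is that of the law of the iterated logarithm for extreme order statistics (Kiefer \cite{Ki}).

\section{Back to the little experiment}
The model simulated in \cite{R12} has two Gaussian inputs, three $\tanh$ units, uniform noise on $[-1,1]$, and $K=10$. So {\bf (A1)} and {\bf (A2)} hold, with $\kappa=1$. We report no new simulation, but our results separate the two ways of fitting this model with free weights.
\begin{itemize}
\item With the MSE, the global minimum over five or more units reduces the sum of square errors by at least $c\log n$, with probability tending to $1$. This is the proof of Theorem 2 with $-e^2$ in place of $\log p(e)$. Bounded noise alone does not remove the need for compactness.
\item With the maximal residual, the overfitting is $O_P(1)$ for every $k\leq10$. The BIC penalty $D_k\log n/(2n)$ and the penalties of order $k/\sqrt n$ and $k/n^{1/4}$ considered in \cite{R12} are all strongly consistent. So is the much smaller penalty $c\,k\log\log n/n$, for any $c>1$.
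\end{itemize}

\section{Conclusion}
The divergence of the LRTS for unbounded weights depends on the noise. Two redundant units can always select a short run of observations. This raises the likelihood unless the noise density is flat. In the flat case the likelihood rises only if all the extreme errors are corrected together, and the pseudo-dimension limits their number. Under {\bf (A1)} and {\bf (A2)}, the architecture can therefore be chosen with the criterion $\log M_n(k)+a_n(k)$, without bounding the weights.

These results concern global minima, and the maximal residual is sensitive to outliers. The known bounds on $V_k$ are also too large to give useful numerical thresholds. We have not proved that the LRTS converges in distribution, and Theorem 4 does not decide the case $c=1$.

\section*{Appendix}
The set $\F_k$ is not closed (see \cite{PRV}), since units may merge, flatten or become steps while their output weights explode. The following result shows that such degenerations do not help to approximate $f^0$.

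\stat{Proposition}{\it Let $\mathcal B$ be an open ball and $(f_m)$ a sequence in $\F_k$.

(i) If $f_m\to f^0$ almost everywhere on $\mathcal B$, then $k\geq k^0$.

(ii) Let $k=k^0$ and $0<\delta_m\to0$. Suppose that the sequence $g_m(x)=(f_m(x)-f^0(x))/\delta_m$ is bounded for almost every $x\in\mathcal B$. Then, on almost every line meeting $\mathcal B$, some subsequence of $g_m$ converges pointwise to a continuous function.}

\medskip
For $d=1$ the line is $\R$. We use the logistic function $\sigma(u)=e^u/(1+e^u)$. Since $\tanh u=2\sigma(2u)-1$, it generates the same sets $\F_k$. Since $\sigma(-u)=1-\sigma(u)$, the sign of the argument of a unit can be reversed by changing its output weight and the constant term.

We need two lemmas. The first collects elementary facts on exponential sums. The second is a variant of the argument by poles of \cite{F96}.

\stat{Lemma 1}{\it Consider sums $P(z)=\sum_{j=1}^Nc_je^{\lambda_jz}$, with real coefficients and real frequencies $\lambda_j$, not necessarily distinct.

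(a) If all $\lambda_j\leq-T$, then $|P(z)|\leq\left((1+e^{-T})^N-1\right)\max_{1\leq l\leq N}|P(z-l)|$.

(b) Let $P_m$ be such sums, with frequencies $\lambda_{j,m}\to\lambda_j\in\R$. If $(P_m)$ is bounded at $N$ distinct points, a subsequence converges pointwise on $\R$ to a function $\sum_jp_j(z)e^{\lambda_jz}$, where the $p_j$ are polynomials. If this limit has $N$ real zeros, it vanishes identically.}

\stat{Proof} (a) Expand the identity $\prod_j(\mathsf S-e^{\lambda_j})P=0$, where $\mathsf S$ is the shift by $1$.

(b) $P_m$ solves the equation $\prod_j(\frac d{dz}-\lambda_{j,m})P=0$. By Rolle's theorem, a non-zero solution of the limit equation has at most $N-1$ real zeros. So the linear map from the initial conditions to the values at the $N$ points is invertible for the limit equation. This map is continuous in the frequencies, hence the initial conditions of $P_m$ are bounded. Take a subsequence along which they converge. $\blacksquare$

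\stat{Lemma 2}{\it Let $u_1,\dots,u_s$ be non-constant real affine functions of $z$, distinct up to sign. Let $S_j=\sum_{l\geq1}p_{jl}(z)\sigma(u_j(z))^l$ be finite sums with polynomial coefficients. If $\sum_jS_j$ extends to an entire function, then all the $p_{jl}$ are zero.}

\stat{Proof} Suppose not. Discard the indices $j$ whose polynomials all vanish, and let $u_1$ have the largest absolute slope among the rest. For an odd prime $\nu$, define $z_\nu\in\mathbb C$ by $u_1(z_\nu)=\pi\nu\sqrt{-1}$. For large $\nu$, the last non-zero polynomial of $S_1$ does not vanish at $z_\nu$, so $S_1$ has a pole there.

For $j\neq1$, write $u_j=\alpha u_1+\tau$, with $\tau$ real and $0<|\alpha|\leq1$. If $S_j$ has a pole at $z_\nu$, then $\tau=0$ and $\alpha\nu$ is an integer. As $u_j\neq\pm u_1$, we have $|\alpha|<1$, so $\alpha$ has exact denominator $\nu$. For each $j$ this happens for at most one prime. So the pole is not cancelled when $\nu$ is large, a contradiction. $\blacksquare$

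\stat{Proof of the Proposition} In both cases $f_m\to f^0$ almost everywhere on $\mathcal B$. We pass freely to subsequences. Put $N=2^{k+k^0}$.

\emph{Choice of a window.} Almost every line meeting $\mathcal B$ has two properties. The hypothesis holds at almost all of its points in $\mathcal B$, and the arguments of the true units restrict to non-constant functions, distinct up to sign. Parametrize such a line by $x_0+zv$. Taking $v$ short and $x_0$ suitably, the hypothesis holds at all integers $z$ from $0$ to $(k+1)(3N+2)$.

The non-constant arguments of the units of $f_m$ have at most $k$ zeros on the line. So, after extraction and an integer translation, none of these zeros lies in $[-1,3N]$, and the hypothesis holds on $W=\{0,\dots,3N-1\}$. Split $W$ into three consecutive blocks $W_1,W_2,W_3$ of $N$ points. Let $\|\cdot\|$ be the maximum norm on $W$, and let $H_m$ be the restriction of $f_m-f^0$ to the line. Then $\|H_m\|\to0$.

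\emph{Grouping the units.} $H_m$ is a constant plus $k+k^0$ units, with arguments of the form $\omega_mz+\tau_m$. We may suppose that each $\omega_m$ and each $\tau_m$ converges in $[-\infty,\infty]$. There are three kinds of units.
\begin{itemize}
\item If $|\omega_m|\to\infty$, choose the sign so that the argument tends to $-\infty$ on $W$. Let $L_m^-$ be the sum of these units with $\omega_m\to-\infty$, and $L_m^+$ the sum of those with $\omega_m\to+\infty$.
\item If $\omega_m$ has a finite limit, and either $\omega_m\to0$ or $|\tau_m|\to\infty$, choose the sign so that $\lim\tau_m<+\infty$. The denominator $1+e^{\omega_mz+\tau_m}$ then tends to a positive constant. Let $S_{0,m}$ be the sum of these units and of the constant term.
\item The other arguments converge, after a choice of signs, to non-constant affine functions $u_1,\dots,u_s$, distinct up to sign. Let $S_{j,m}$ be the sum of the $k_j$ units with limit $u_j$.
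\end{itemize}
Thus $H_m=L_m^-+L_m^++\sum_{j=0}^sS_{j,m}$. Let $\mu_m$ be the largest norm of these terms. We claim that
\begin{equation}\label{nocancel}
\mu_m=O(\|H_m\|).
\end{equation}
Otherwise, along a subsequence, $\mu_m>0$ and $\|H_m\|=o(\mu_m)$.

\emph{The steep units.} When a sum of units is put over a common denominator, the numerator is an exponential sum with at most $N$ terms. Its frequencies are sums of slopes over subsets of the units, and the empty subset occurs only if there is a constant term. For $L_m^-$, the frequencies therefore tend to $-\infty$, and the denominator tends to $1$ on $W$. Lemma 1(a), and its mirror image for $L_m^+$, give
\begin{equation}\label{steep}
L_m^-=o(\mu_m)\mbox{ on }W_2\cup W_3,\qquad L_m^+=o(\mu_m)\mbox{ on }W_1\cup W_2.
\end{equation}

\emph{The other units.} By Lemma 1(b) applied to the numerators, we may suppose that each $S_{j,m}/\mu_m$ converges pointwise on $\R$ to a function $S_j$. The function $S_0$ is entire. For $j\geq1$,
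\[
S_j=\sum_{l=1}^{k_j}p_{jl}(z)\frac{e^{lu_j}}{(1+e^{u_j})^{k_j}}=\sum_{l=1}^{k_j}p_{jl}(z)\,\sigma(u_j)^l\left(1-\sigma(u_j)\right)^{k_j-l}
\]
with polynomials $p_{jl}$, and this has the form required in Lemma 2. By (\ref{steep}), the sum $\sum_{j=0}^sS_{j,m}/\mu_m$ tends to $0$ on $W_2$. Lemma 1(b), applied to its numerator, shows that $\sum_{j=0}^sS_j$ vanishes identically. By Lemma 2, $S_j=0$ for $j\geq1$, and then $S_0=0$.

So $\|S_{j,m}\|=o(\mu_m)$ for all $j$, and consequently $\|L_m^-+L_m^+\|=o(\mu_m)$. With (\ref{steep}), this gives $\|L_m^\pm\|=o(\mu_m)$. This contradicts the definition of $\mu_m$, and (\ref{nocancel}) is proved.

\emph{End of the proof.} By (\ref{nocancel}), every $\|S_{j,m}\|$ tends to $0$. The true units lie in $k^0$ different groups of the third kind. A group reduced to one true unit would be a fixed function without zeros. So each of these groups also contains a unit of $f_m$, and $k\geq k^0$.

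If $k=k^0$, these groups use all the units of $f_m$, so all the arguments have finite limits. The common denominator of $H_m/\delta_m$ then converges to a positive continuous function. In case (ii) its numerator is bounded on $W$, and Lemma 1(b) gives the conclusion. $\blacksquare$

\end{document}
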